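# Minimax Generalization of Non-linear Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance spectrum is one of the few properties of high-dimensional data that can be measured directly, and it determines how linear diffusion models generalize on Gaussian data. We determine what it guarantees when both restrictions are removed. The data may follow any distribution with covariance eigenvalues at most $\lambda_1,\dots,\lambda_d$, and the denoiser may be produced by any learning algorithm. In high effective dimension, the minimax excess test loss at noise level $\sigma$ is the loss of a Gaussian denoiser at the effective noise variance

$$\tau=\max\{\sigma^2d/N,\ \min(\sigma^2,\sigma_N^2)\},\qquad\text{where}\qquad \prod_\nu(1+\lambda_\nu/\sigma_N^2)^{1/2}=N .$$

Capped at the trivial loss $\sigma^2d$, this holds for every spectrum up to universal factors. It holds with the exact constant one as soon as $\sigma^2d/N\ll\tau$. Linear diffusion models are therefore minimax optimal from $N\gg d$ up to $N=\det(\mathrm{Id}+\Sigma/\sigma^2)^{1/2}$. Past this point the excess loss no longer depends on the noise level. A more hierarchical spectrum lowers the whole curve. We also find the exact minimax Kullback–Leibler divergence of generative models with a known covariance bound.

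## 1 Introduction

A diffusion model learns a distribution $\rho$ on $\mathbb R^d$ by learning to denoise its samples [1]. Without assumptions on $\rho$, the number $N$ of samples this requires is exponential in $d$. Image data, however, have strongly hierarchical covariance spectra, close to a power law $\lambda_\nu\sim\nu^{-k}$. Merger and Goldt [2] asked how far this hierarchy helps a diffusion model to generalize. They answered the question for linear denoisers and Gaussian data by a replica calculation. Hierarchy reduces overfitting in their model, while the change of regime at $N\sim d$ does not depend on it.

Later work has refined the theory of linear denoisers [3, 4] and treated lazy networks [5] and data with planted non-Gaussian directions [6, 7]. Each of these analyses fixes a learner or a data model. The question of what follows from the spectrum itself remains.

Nonparametric statistics gives rates for denoising and score estimation [8–11] and for Gaussian-smoothed empirical measures [12]. These results are designed for fixed dimension, and their prefactors typically grow exponentially with $d$. They do not locate the sample size at which learning begins. Lei [13] obtained logarithmic Wasserstein rates in function spaces under higher-moment conditions, up to constants. Closest to our threshold is the work of Biroli, Bonnaire, de Bortoli and Mézard [14]. They used statistical physics to find the noise level at which one particular model, the exact minimizer of the training loss, collapses onto its training set.

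Here we compute the best guarantee that any learner can derive from the spectrum. We assume no density, smoothness, independence or moment beyond the second.

- We determine the minimax learning curve for arbitrary spectra in high effective dimension. The constant is exact outside the undersampled regime (Theorem 1).
- The curve has a plateau, starting at $N\sim d$ and exponentially long, on which the linear model of [2], with a clipping step, is optimal among all learners.
- The curve decreases when the spectrum becomes more hierarchical in the sense of majorization.
- For generation, a mixture of a linear model and a memorizing model attains the minimax Kullback–Leibler divergence (Theorem 2).

Theorem 1 is a counterpart, for learning to denoise, of Pinsker's sharp minimax theorem on ellipsoids [15]. The main text states the results and the ideas behind them. Complete proofs are in the appendices.

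## 2 Diffusion models without a Gaussian hypothesis

We write a noised sample as
$$z=x+\sigma\xi,\qquad x\sim\rho,\quad \xi\sim\mathcal N(0,\mathrm{Id}),$$
and denote its density by $\rho_\sigma$. This is the noising process of [1, 2] divided by $\sqrt{\bar\alpha_t}$, with $\sigma^2=(1-\bar\alpha_t)/\bar\alpha_t$. A denoiser $f:\mathbb R^d\to\mathbb R^d$ has test loss $L(f)=\mathbb E\|f(z)-x\|^2$. The minimum $L^*(\rho)$ is attained by $f^*(z)=\mathbb E[x\mid z]$, and the excess test loss is
$$\Delta(f)=L(f)-L^*(\rho)=\mathbb E\|f(z)-f^*(z)\|^2 .$$
The excess loss for predicting the noise is $\Delta/\sigma^2$, and the squared error of the score is $\Delta/\sigma^4$.

Fix $\lambda_1\ge\dots\ge\lambda_d>0$. Let $\mathcal P(\lambda)$ contain every centered distribution whose $\nu$-th largest covariance eigenvalue is at most $\lambda_\nu$ for all $\nu$. The eigenvectors are unknown. A learner is any rule, possibly randomized, that maps $N\ge2$ independent samples of $\rho$ to a denoiser $\hat f$. It may depend on $\lambda$ and $\sigma$. We study
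$$\Delta_N=\inf_{\hat f}\ \sup_{\rho\in\mathcal P(\lambda)}\ \mathbb E\,\Delta(\hat f).$$

Three functions of the spectrum enter the answer:
$$n(t)=\sum_\nu\frac{\lambda_\nu}{\lambda_\nu+t},\qquad \mathcal M(t)=t\,n(t),\qquad \mathcal I(t)=\frac12\sum_\nu\ln\Big(1+\frac{\lambda_\nu}{t}\Big).$$
For Gaussian data at noise variance $t$, they are the effective dimension, the optimal test loss, and the mutual information between $x$ and $z$. We define $\sigma_N$ by
$$\mathcal I(\sigma_N^2)=\ln N .$$
For Gaussian data this is the collapse criterion of [14].

## 3 Hierarchical spectra and the minimax learning curve

**One effective noise level determines the curve.** Set
$$\tau=\max\Big\{\frac{\sigma^2d}{N},\ \min(\sigma^2,\sigma_N^2)\Big\}.$$

**Theorem 1.** *Consider any sequence of problems $(d,\lambda,N,\sigma)$ along which*
$$n(\tau)\to\infty,\qquad \ln_+(\sigma^2/\tau)=o\big(n(\tau)^{1/4}\big).\tag{1}$$

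*(a) If $\sigma^2d/N=o(\tau)$, then*
$$\Delta_N=(1+o(1))\,\mathcal M(\tau)=(1+o(1))\sum_\nu\frac{\lambda_\nu\,\tau}{\lambda_\nu+\tau}.$$

*(b) There are universal constants $c,C>0$ such that, without the assumption in (a), eventually*
$$c\,\min\{\mathcal M(\tau),\sigma^2d\}\le\Delta_N\le C\,\min\{\mathcal M(\tau),\sigma^2d\}.$$

The second condition in (1) is empty when $\tau\ge\sigma^2$. Otherwise it allows $\sigma^2/\tau$ to be any power of the effective dimension. Nothing is assumed about the shape of the spectrum.

Let $N_\sigma=\prod_\nu(1+\lambda_\nu/\sigma^2)^{1/2}$, and suppose that $N_\sigma\gg d$. The theorem then describes three regimes.

**Unseen directions dominate below $N\sim d$.** Here $\tau=\sigma^2d/N$, so undersampling acts like an increase of the noise. The hard distributions consist of rare features of squared norm $\sigma^2d$, many of which are absent from the training set. The effective noise reaches $\sigma^2$ at $N=d$, whatever the spectrum. The hierarchy-independent boundary found in [2] thus appears without linearity or Gaussianity.

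**Linear models are optimal on an exponentially long plateau.** For $d\ll N\le N_\sigma$ we have $\Delta_N\sim\mathcal M(\sigma^2)$. This value is attained by the linear denoiser $\Sigma_0(\Sigma_0+\sigma^2\mathrm{Id})^{-1}z$, where $\Sigma_0$ is the empirical second-moment matrix, after clipping its output to the ball of radius $2\sigma\sqrt d$ around $z$.

The matching lower bound is strong. There are distributions whose optimal denoiser has a negligible fraction of the linear loss, and on which no learner improves on the linear model at leading order. This remains so if the learner is told the eigenvectors.

**Past the plateau, the noise level drops out.** For $N>N_\sigma$, part (a) gives $\Delta_N\sim\mathcal M(\sigma_N^2)$, independently of $\sigma$. For a flat spectrum $\lambda_\nu=1$, fixed $\sigma$ and $\ln N\asymp d$,
$$\frac{\Delta_N}{d}\sim\min\Big\{\frac{\sigma^2}{1+\sigma^2},\ N^{-2/d}\Big\}.$$
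Now take $\lambda_\nu=\nu^{-k}$ with $k>1$. For $d^{-k}\ll t\ll1$, comparison with integrals gives
$$\mathcal I(t)\sim\frac{\pi}{2\sin(\pi/k)}\,t^{-1/k},\qquad n(t)\sim\frac2k\,\mathcal I(t).$$
The length of the plateau is therefore exponential in $\sigma^{-2/k}$ instead of $d$. For fixed $\sigma$ and $\ln N\ll d\ll N/(\ln N)^k$,
$$\Delta_N\sim\frac2k\Big(\frac{\pi}{2\sin(\pi/k)}\Big)^k(\ln N)^{1-k}.\tag{2}$$

**Hierarchy lowers the curve at every sample size.** Suppose that $\lambda$ majorizes $\lambda'$: the traces agree, and every leading partial sum of $\lambda$ is at least that of $\lambda'$. Trace-normalized power laws are ordered in this way by their exponent. Both $\mathcal I(t)$ and $\mathcal M(t)$ are sums of a concave function of the eigenvalues, so both are smaller for $\lambda$. Hence $\sigma_N\le\sigma_N'$ and $\tau\le\tau'$. Since $\mathcal M$ is increasing,
$$\mathcal M_\lambda(\tau)\le\mathcal M_{\lambda'}(\tau')\qquad\text{for all }N\text{ and }\sigma .$$

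## 4 Combining linear and memorizing models

**The hardest data are rare and rich.** Past the plateau, put mass about $\tau/\sigma^2$ on a random Gaussian codebook with somewhat more than $N$ words, and put the remaining mass at the origin. Because the codewords are rare, their covariance can be inflated by $\sigma^2/\tau$. This is just enough for a denoiser that knows the codebook to decode them. To a learner, a new codeword is a fresh Gaussian vector. The resulting excess loss is $\mathcal M(\tau)$. The construction adapts Shannon's random coding; see [16] for the denoising error of such codes.

**The optimal learner memorizes inside an ellipsoid.** A soft-covering argument in the style of [17, 18] shows that memorizing the training set is nearly optimal for points $x$ in a suitable ellipsoid. Outside the ellipsoid, which carries mass at most about $\tau/\sigma^2$, a linear denoiser has total loss about $\mathcal M(\tau)$.

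The difficulty is that the learner sees only $z$. When $d$ is much larger than the effective dimension, $z$ need not reveal whether $x$ lies in the ellipsoid. We show that this does not matter. For every distribution, one bit of side information about $x$ reduces the optimal loss by at most a fraction $O(n^{-1/2})$ of the linear loss. Convex duality then gives a single denoiser that matches each of the two on its own region (Appendix B).

**A mixture of the two models is an optimal generator.** Fix a matrix $\Sigma$ with eigenvalues $\lambda$, now known to the learner. Define
$$\mathcal K_N=\inf_{\hat q}\ \sup_{\rho\text{ centered},\ \mathrm{Cov}(\rho)\preceq\Sigma}\ \mathbb E\,\mathrm{KL}(\rho_\sigma\,\|\,\hat q),$$
where $\hat q$ is any density built from $N$ samples of $\rho$. This covers every generative model for $\rho_\sigma$, including a diffusion model stopped at noise level $\sigma$.

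**Theorem 2.** *Let $\tau_*$ maximize $t\,(\mathcal I(t)-\ln N)$ over $0<t\le\sigma^2$, and let $n_2=\sum_\nu\lambda_\nu^2/(\lambda_\nu+\tau_*)^2$. Along any sequence with $d\le N$, $n_2\to\infty$ and $\ln(\sigma^2/\tau_*)+\ln\ln N=o(n_2^{1/4})$,*
$$\mathcal K_N=(1+o(1))\,\frac{\tau_*}{\sigma^2}\,\big(\mathcal I(\tau_*)-\ln N\big).$$
*This value is attained by a mixture of the noised empirical distribution and a single Gaussian.*

At small noise $\tau_*=\sigma^2$, and the formula reads $\mathcal K_N\sim\ln(N_\sigma/N)$. In the setting of (2) it gives $\mathcal K_N\sim(1-1/k)^{k-1}\Delta_N/(2\sigma^2)$.

## 5 Discussion

The spectrum does mitigate the curse of dimensionality, and we can say by how much. Beating the linear model in the worst case requires $\ln N$ to reach $\mathcal I(\sigma^2)$, which for a power law with $k>1$ is bounded independently of $d$. Two conclusions of the Gaussian theory, the boundary at $N\sim d$ and the benefit of hierarchy, have counterparts for arbitrary data and learners.

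The results also limit what spectra can explain. At small noise, $N_\sigma$ exceeds any realistic dataset. When a network outperforms the linear model there, as the U-nets of [2] do on average over noise levels, it must be using properties of the data beyond their covariance.

Three questions remain open. In the undersampled regime we determine $\Delta_N$ only up to universal factors. Past the plateau, our optimal denoiser comes from a duality argument, and we do not show that it can be computed efficiently or reached by gradient descent. Finally, Theorem 2 assumes that $\Sigma$ is known, and it concerns the divergence in the direction opposite to that used in [2].

## A Conventions

Dividing the data by $\sigma$, we take $\sigma=1$. In Appendices A–D we write $n=n(\tau)$, and we note that $d\ge n$. We fix $\varepsilon\in(0,1/8]$ and send it to zero at the end. All $o(\cdot)$ terms are taken at fixed $\varepsilon$, and $c,C$ denote positive absolute constants. By (1) we can choose $T\to\infty$ with
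$$\ln_+(1/\tau)=o(T),\qquad T=o(n^{1/4}).\tag{A.1}$$

The function $n(t)$ decreases, $tn(t)$ increases, and $t\,\mathcal I'(t)=-n(t)/2$. Hence, for $0<s\le1$,
$$\mathcal I((1+s)\tau)\le\mathcal I(\tau)-\frac{sn}4,\qquad \mathcal I\Big(\frac{\tau}{1+s}\Big)\ge\mathcal I(\tau)+\frac{sn}4.\tag{A.2}$$

The risk of a denoiser at a point is $r_f(x)=\mathbb E_\xi\|f(x+\xi)-x\|^2$. To a matrix $S\succeq0$ we associate
$$V=(\mathrm{Id}+S)^{-1},\qquad W=\mathrm{Id}-V,\qquad M=\operatorname{Tr}W,\qquad a(x)=x^{\mathsf T}Vx .$$
Since $Wz-x=W\xi-Vx$, the linear denoiser $z\mapsto Wz$ has risk
$$r_W(x)=\|Vx\|^2+\operatorname{Tr}W^2\le a(x)+M .$$

Let $\varphi$ and $q$ be the densities of $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(0,\mathrm{Id}+S)$. Put $\iota(x,z)=\ln[\varphi(z-x)/q(z)]$. At $z=x+\xi$,
$$\iota=\tfrac12\ln\det(\mathrm{Id}+S)+\tfrac12\big(a(x)-M\big)+\zeta,\qquad \zeta=\langle Vx,\xi\rangle-\tfrac12(\xi^{\mathsf T}W\xi-M).\tag{A.3}$$
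A Gaussian integral in the eigenbasis of $W$, together with $\ln(1+y)\ge y-y^2/2$, gives
$$\mathbb E_\xi\, e^{s\zeta}\le e^{s^2r_W(x)/2}\qquad(s\ge0).\tag{A.4}$$

Finally, let $\bar f(z)$ be the projection of $f(z)$ onto the ball of radius $2\sqrt d$ around $z$. Its error is always at most $2\sqrt d+\|\xi\|$. Projection does not increase the error when $\|\xi\|\le2\sqrt d$, an event which fails with probability at most $e^{-d/2}$. Therefore
$$r_{\bar f}(x)\le\min\{r_f(x)+Ce^{-cd},\ 9d\}.\tag{A.5}$$

## B The value of one bit of side information

For $u\ge1$, and with suitable absolute constants, put
$$\alpha=CT^2(\sqrt u+1/\varepsilon),\qquad \beta=C(u+1/\varepsilon)e^{-cT}.$$
The identity in the next proof is related to the I–MMSE formula [19].

**Lemma 1.** *Let $(x,B)$ be finitely supported and independent of $\xi$, with $B\in\{0,1\}$. Let*
$$\Gamma=\mathbb E\|x-\mathbb E[x\mid z]\|^2-\mathbb E\|x-\mathbb E[x\mid z,B]\|^2 .$$
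*For every $S\succeq0$ we have $\Gamma\le C\,(\mathbb E\,r_W(x))^{1/2}$. If $r_W(x)\le u$ whenever $B=0$, then also*
$$\Gamma\le\mathbb E\big[\mathbf 1_{B=1}\,(\varepsilon\, r_W(x)+\alpha)\big]+\beta .$$

*Proof.* We may assume that $B$ takes both values. Write $m=\mathbb E[x\mid z]$, $m_b=\mathbb E[x\mid z,B=b]$ and $\ell_b(z)=-\ln\mathbb P(B=b\mid z)$. Differentiating the Gaussian mixtures gives $\nabla\ell_b=m-m_b$, which is bounded.

The difference $m_B-m$ is orthogonal to every function of $z$. Hence
$$\Gamma=\mathbb E\|m_B-m\|^2=\mathbb E\langle x-Wz,\ m_B-m\rangle=\mathbb E\langle W\xi-Vx,\ \nabla\ell_B(x+\xi)\rangle .$$
Integrating by parts in $\xi$, with $\ell=\ell_B(z)\ge0$, we obtain
$$\Gamma=\mathbb E[\ell\,\Xi],\qquad \Xi=\xi^{\mathsf T}W\xi-M-\langle Vx,\xi\rangle,\qquad \mathbb E_\xi\,\Xi^2\le2r_W(x).\tag{B.1}$$

Let $g=\mathbb P(B=1\mid z)$. For $j=1,2$,
$$\mathbb E[\ell^j\mid z]=g\ln^j\frac1g+(1-g)\ln^j\frac1{1-g}.$$
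This is bounded by an absolute constant, so Cauchy–Schwarz proves the first claim.

The second summand is at most $Cg$. The first is at most $T^jg$ if $g\ge e^{-T}$, and at most $C\sqrt g\le Ce^{-T/2}$ otherwise. Thus
$$\mathbb E\,\ell^j\le C\big(T^j\,\mathbb P(B=1)+e^{-T/2}\big).\tag{B.2}$$
On $B=1$ we use $\ell\,\Xi\le\varepsilon\,\Xi^2/2+\ell^2/(2\varepsilon)$. On $B=0$ we use
$$\ell\,\Xi\le T\sqrt u\,\ell+\ell^2+(\Xi-T\sqrt u)_+^2 .$$
In the latter case Bernstein's inequality gives $\mathbb P_\xi(\Xi>s\sqrt u)\le Ce^{-cs}$, so the last term has expectation at most $Cue^{-cT}$. Inserting these bounds and (B.2) into (B.1) proves the second claim. ∎

The dual statement solves a restricted Bayes problem in the sense of [20].

**Lemma 2.** *Let $\mathcal E$ be an open ellipsoid on which $r_W\le u$. Let $f_0$ be a denoiser with $f_0(z)-Wz$ bounded. There is a denoiser $f$ such that*
$$r_f\le r_{f_0}+\beta\ \text{ on }\mathcal E,\qquad r_f\le(1+\varepsilon)r_W+\alpha+\beta\ \text{ off }\mathcal E .$$

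*Proof.* Let $b(x)$ be the claimed bound. Let $\mu$ be a probability measure on a finite set $F$, and put $B=\mathbf 1\{x\notin\mathcal E\}$. Given $B$, one may use $f_0$ on $\mathcal E$ and $W$ elsewhere. Lemma 1 therefore gives $\inf_f\int(r_f-b)\,d\mu\le0$.

The set of vectors in $\mathbb R^F$ that dominate some $(r_f(x))_{x\in F}$ is convex, because $r_f(x)$ is convex in $f$. The separating hyperplane theorem then gives $\inf_f\max_{x\in F}(r_f-b)(x)\le0$.

Take finite sets $F_j\ni0$ increasing to $\mathbb Q^d$, and let
$$\mathcal C_j=\{f:\ r_f\le b+1/j\text{ on }F_j\}.$$
These are nested, nonempty, bounded convex subsets of the Hilbert space $L^2(\varphi;\mathbb R^d)$. They are closed by Fatou's lemma. Their elements of minimal norm therefore converge to some $f\in\bigcap_j\mathcal C_j$.

Thus $r_f\le b$ on $\mathbb Q^d$. The function $r_f$ is lower semicontinuous, while $b$ is continuous on $\mathcal E$ and on its complement. Rational points are dense in both sets, so $r_f\le b$ everywhere. The construction also makes $f$ a measurable function of the numbers $(b(x))_{x\in\mathbb Q^d}$. ∎

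## C Upper bound on the test loss

We prove that there is a learner for which, uniformly over $\rho\in\mathcal P(\lambda)$,
$$\mathbb E\,\Delta(\hat f)\le\Big(1+C\varepsilon+\frac{Cd}{\varepsilon N\tau}+o(1)\Big)\tau n.\tag{C.1}$$
This gives the upper bound in Theorem 1(a). It also gives the one in (b), since $d\le N\tau$ and the denoiser $f(z)=z$ has loss $d$.

### C.1 Linear denoisers under a second-moment condition

Take $N_1\ge N/3$ samples and $t>0$, and set
$$S=\frac1{N_1t}\sum_{j\le N_1}x_jx_j^{\mathsf T}.$$
For an independent test point $x$, put $h=a(x)/(N_1t)$ and $S'=S+xx^{\mathsf T}/(N_1t)$. Let $V',W'$ be the matrices associated with $S'$, and let $t'=N_1t/(N_1+1)$. The Sherman–Morrison formula and interlacing give
$$Vx=(1+h)V'x,\qquad \operatorname{Tr}W^2\le\operatorname{Tr}W'^2,\qquad \operatorname{Tr}W'\le M+1 .$$

We use the exchangeability of the $N_1+1$ points, as in [21]. For any bounded matrix-valued function $\Phi$,
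$$\mathbb E\,x^{\mathsf T}\Phi(S')x=t'\,\mathbb E\operatorname{Tr}[S'\Phi(S')].\tag{C.2}$$
Since $S\mapsto\operatorname{Tr}W$ is concave, $\mathbb EM\le n(t)$ and $t'\,\mathbb E\operatorname{Tr}W'\le t'n(t')\le tn(t)$. Taking $\Phi=V'$ and applying Markov's inequality yields
$$\mathbb E\,\frac{a(x)}{1+h}\le tn(t),\qquad \mathbb P(h>\varepsilon)\le\frac{Cn(t)}{\varepsilon N}.\tag{C.3}$$

We also need
$$\mathbb E\det(\mathrm{Id}+S)\le e^{2\mathcal I(t)}.\tag{C.4}$$
To see this, expand the determinant into principal minors of $S$. By Cauchy–Binet and independence, a minor of order $j$ has expectation $N_1(N_1-1)\cdots(N_1-j+1)/N_1^j\le1$ times the corresponding minor of $\mathrm{Cov}(\rho)/t$.

Suppose now that $t\ge1$. Taking $\Phi=V'^2$ in (C.2) gives
$$\mathbb E[r_W(x)\mathbf 1_{h\le\varepsilon}]\le(1+\varepsilon)^2\,t\,\mathbb E\operatorname{Tr}(W'-W'^2)+\mathbb E\operatorname{Tr}W'^2\le(1+\varepsilon)^2\,t\,\mathbb E\operatorname{Tr}W' .$$
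By (A.5) and (C.3), the clipped linear denoiser has expected test loss at most
$$(1+\varepsilon)^2\Big(1+\frac1{N_1}\Big)tn(t)+\frac{Cd\,n(t)}{\varepsilon N}+C.\tag{C.5}$$

If $\tau\ge1$, then $\tau=\max(1,d/N)$, so $1/N\le d/(N\tau)$. Taking $t=\tau$ and $N_1=N$ in (C.5) proves (C.1) in this case.

### C.2 Memorizing denoisers

**Lemma 3.** *Fix $S$ and $u\ge1$. Let $\mathcal E$ be a set on which $r_W(x)\le u$ and $\mathbb E_\xi\,\iota(x,x+\xi)\le\ln N_1-\varepsilon u/4$. From $N_1$ samples of any $\rho$ one can build a denoiser $f_0$ with $\|f_0(z)-Wz\|\le2\sqrt u$ and*
$$\mathbb E\int_{\mathcal E}r_{f_0}\,d\rho\le L^*(\rho)+Cu\,e^{-c\varepsilon^2u}.$$

*Proof.* Write $y=x-Wz$, and define the truncated kernel and loss
$$\kappa(x,z)=\varphi(z-x)\,\mathbf 1\big\{x\in\mathcal E,\ \|y\|\le2\sqrt u,\ \iota(x,z)\le\ln N_1-\varepsilon u/8\big\},$$
$$\tilde L_\mu(f)=\iint\kappa(x,z)\,\|f(z)-x\|^2\,d\mu(x)\,dz .$$
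For any $\mu$, this loss is minimized by the $\kappa$-weighted mean of $x$, which we set to $Wz$ where the weights vanish. This minimizer lies in
$$\mathcal F=\{f:\ \|f(z)-Wz\|\le2\sqrt u\text{ for all }z\}.$$
Let $f_0$ be the minimizer for the empirical measure $\hat\rho$.

Let $D_0(z),D_1(z),D_2(z)$ be the integrals of $\kappa$, $\kappa y$ and $\kappa\|y\|^2$ against $\hat\rho-\rho$. With $\tilde f=f-Wz$,
$$\tilde L_{\hat\rho}(f)-\tilde L_\rho(f)=\int\big(\|\tilde f\|^2D_0-2\langle\tilde f,D_1\rangle+D_2\big)\,dz .$$
Since $\kappa\le N_1e^{-\varepsilon u/8}q(z)$, bounding variances by second moments gives
$$\mathbb E\|D_j(z)\|\le(2\sqrt u)^j\,e^{-\varepsilon u/16}\sqrt{q(z)\rho_1(z)} .$$
As $\int\sqrt{q\rho_1}\le1$, it follows that
$$\mathbb E\sup_{f\in\mathcal F}|\tilde L_{\hat\rho}(f)-\tilde L_\rho(f)|\le16u\,e^{-\varepsilon u/16}.$$
We have $\min_f\tilde L_\rho(f)\le L^*(\rho)$, so $\mathbb E\tilde L_\rho(f_0)\le L^*(\rho)+32ue^{-\varepsilon u/16}$.

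It remains to bound the truncated part. For $x\in\mathcal E$, (A.4) bounds the probability of violating the condition on $\iota$ by $e^{-\varepsilon^2u/128}$. Gaussian concentration bounds the probability that $\|y\|>2\sqrt u$ by $e^{-u/2}$. The squared error of $f_0$ is at most $(2\sqrt u+\|y\|)^2$, whose second moment is at most $Cu^2$. Cauchy–Schwarz completes the proof. ∎

### C.3 Combining the two denoisers

Let $\tau<1$. Then $d<N$ and $\tau\ge\sigma_N^2$, so $\mathcal I(\tau)\le\ln N$. Split the data into two parts of size $N_1=\lfloor N/2\rfloor$. Build $S$ from the first part with $t=(1+8\varepsilon)\tau$, and define the event
$$\mathcal G=\big\{\tfrac12\ln\det(\mathrm{Id}+S)\le\ln N_1-\varepsilon n\big\}.$$
By (A.2) and (C.4), $\mathbb P(\mathcal G^c)\le9e^{-2\varepsilon n}$. On $\mathcal G^c$ we output the clipped linear denoiser built from the second part with $t=1$. By (C.5) and independence, this event contributes $o(\tau n)$ to the expected loss.

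On $\mathcal G$ we put
$$A=(1-\varepsilon)M+\varepsilon n,\qquad \mathcal E=\{x:a(x)<A\},\qquad u=2(M+n).$$
On $\mathcal E$ we have $r_W\le u$, and (A.3) gives
$$\mathbb E_\xi\,\iota\le\ln N_1-\varepsilon n+\tfrac\varepsilon2(n-M)=\ln N_1-\varepsilon u/4 .$$
We build $f_0$ from the second part by Lemma 3, obtain $f$ from Lemma 2, and output $\bar f$.

Since $u\ge2n$, $\mathbb Eu\le4n$ and $d\ge n$, the error in Lemma 3, the term $\beta$ and the term $Ce^{-cd}$ each contribute $o(\tau n)$, by (A.1). Using (A.5) and (C.3) where $h>\varepsilon$, we get
$$\mathbb E\,\Delta(\hat f)\le\mathbb E\Big[\big((1+\varepsilon)r_W(x)+\alpha\big)\mathbf 1\{a(x)\ge A,\ h\le\varepsilon\}\Big]+\frac{Cdn}{\varepsilon N}+o(\tau n).\tag{C.6}$$

Because $A\ge\varepsilon u/2$ and $T^2=o(\sqrt n)$, we have $\alpha=o(A)$ uniformly. By (C.3), the contribution of $\alpha$ to (C.6) is $o(\tau n)$.

For the remaining term, let $\theta=\operatorname{Tr}W'^2/\operatorname{Tr}W'$, with $0/0=0$. Once $\varepsilon n\ge1$ we have $A\ge(1-\varepsilon)\operatorname{Tr}W'$. On the event in (C.6), therefore,
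$$r_W(x)\le\|Vx\|^2+\frac{\operatorname{Tr}W^2}{A}\,a(x)\le(1+C\varepsilon)\,x^{\mathsf T}(V'^2+\theta V')x .$$
By (C.2), the last quadratic form has expectation
$$t'\,\mathbb E\big[\operatorname{Tr}(W'-W'^2)+\theta\operatorname{Tr}W'\big]=t'\,\mathbb E\operatorname{Tr}W'\le tn(t)\le(1+8\varepsilon)\tau n .$$
This proves (C.1). ∎

## D Lower bound on the test loss

### D.1 Rare codewords

Suppose that $\tau=\min(1,\sigma_N^2)$, which is eventually the case in Theorem 1(a). Then $d\le N$ and $\mathcal I(\tau)\ge\ln N$. We show that $\Delta_N\ge(1-C\varepsilon-o(1))\tau n$.

Fix $\Sigma$ with eigenvalues $\lambda$, and set
$$S=\frac{(1+\varepsilon)\Sigma}{\tau},\qquad w=\frac{\tau}{(1+\varepsilon)^2},\qquad K=\lceil Ne^T\rceil .$$
Then $n\le M\le(1+\varepsilon)n$. Draw $c_1,\dots,c_K$ independently from $\mathcal N(0,S)$, and let
$$\rho=(1-w)\,\delta_0+\frac{w}{2K}\sum_{j\le K}(\delta_{c_j}+\delta_{-c_j}).\tag{D.1}$$

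Call the codebook admissible if $K^{-1}\sum_jc_jc_j^{\mathsf T}\preceq(1+\varepsilon)S$. In that case $\mathrm{Cov}(\rho)\preceq\Sigma$. A $K\times d$ standard Gaussian matrix has norm at most $\sqrt K+\sqrt d+s$ with probability at least $1-e^{-s^2/2}$. Since $d/K\to0$, the codebook is admissible with probability $1-o(1)$.

For $x\sim\mathcal N(0,S)$ we use two facts. The residual $x-Wz$ has law $\mathcal N(0,W)$ and is independent of $z$. The variable $\iota(x,z)$ has mean $\mathcal I(\tau/(1+\varepsilon))$ and variance $M$.

*The optimal denoiser has small loss.* First let $x$ be uniform on $\{c_j\}$. Output the first $c_j$ that satisfies
$$\iota(c_j,z)\ge\ln K+T,\qquad\|c_j-Wz\|\le2\sqrt M,$$
and output $Wz$ if there is none. By (A.2), the mean of $\iota(x,z)$ is at least $\ln N+\varepsilon n/4$. So the true word passes both tests with probability $1-o(1)$, by Chebyshev's inequality.

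Every other word is independent of $z$ and satisfies $\mathbb E\,e^{\iota(c_j,z)}=1$. The probability that one of them passes is at most $e^{-T}$. The squared error never exceeds $(2\sqrt M+\|x-Wz\|)^2$. By Cauchy–Schwarz, the loss averaged over codebooks is $o(n)$.

By the first part of Lemma 1, an unknown sign adds at most $C\sqrt M$ on average. Now apply the second part to (D.1), with $u=2n$ and $B=0$ at the origin. This gives
$$\mathbb E\,L^*(\rho)\le w\,\big(\varepsilon M+o(n)\big)+\beta\le(C\varepsilon+o(1))\,\tau n.\tag{D.2}$$

*Every learner has large loss.* Condition on the test point being a signed codeword, an event of probability $w$. With probability at least $1-e^{-T}$, its index does not occur in the training set. In that case, given the training set and $z$, we have $x\sim\mathcal N(Wz,W)$.

Anderson's inequality states that, among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean. Thus the conditional probability that $\|\hat f(z)-x\|^2\le(1-\varepsilon)M$ is at most
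$$\mathbb P\big(\|\mathcal N(0,W)\|^2\le(1-\varepsilon)M\big)\le\frac{2}{\varepsilon^2M}.$$
It follows that
$$\mathbb E\big[L(\hat f)\,\mathbf 1_{\text{admissible}}\big]\ge(1-\varepsilon-o(1))\,wM .$$
Subtracting (D.2) proves the claim.

### D.2 Rare directions

In the remaining case $\tau=d/N$. Let $(e_\nu)$ be a uniformly random orthonormal basis. For $\nu\le d/2$, give the pair $\pm\sqrt d\,e_\nu$ total mass
$$\pi_\nu=s\,\min(\lambda_\nu,\tau)/d,$$
split equally. Here $s\le1$ is the largest number for which $\sum_\nu\pi_\nu\le1$. Put the remaining mass at the origin. Then $\rho\in\mathcal P(\lambda)$, $\pi_\nu\le1/N$, and
$$d\sum_\nu\pi_\nu\ge\min\{d,\ \tau n/3\}.$$
The atoms are at distance at least $\sqrt d$ from each other. Decoding to the nearest atom gives $L^*(\rho)\le4d^2e^{-d/8}$, which is $o(\min\{d,\tau n\})$ by (A.1).

The index $\nu$ is absent from the training set with probability at least $(1-1/N)^N\ge1/4$. Condition on this event, on the training set, and on the test index being $\nu$. Then $x$ is uniform on the sphere of radius $\sqrt d$ in a known subspace of dimension at least $d/2$.

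The mutual information between $x$ and $z$ is at most $d/2$. For a small absolute $\delta>0$, every ball of radius $\delta\sqrt d$ contains $x$ with probability at most $e^{-2d}$. Fano's inequality therefore gives
$$\mathbb P\big(\|\hat f(z)-x\|\le\delta\sqrt d\big)\le\frac{d/2+\ln2}{2d}\le\frac12 .$$
Hence $\mathbb E\,L(\hat f)\ge\frac18\delta^2d\sum_\nu\pi_\nu\ge c\min\{d,\tau n\}$. This completes the proof of Theorem 1. ∎

## E Kullback–Leibler divergence

In this appendix $\sigma=1$, $\tau=\tau_*$ and $n=n(\tau)\ge n_2$. Choose $T\to\infty$ with $\ln(1/\tau)+\ln\ln N=o(T)$ and $T=o(n_2^{1/4})$.

The derivative of $t(\mathcal I(t)-\ln N)$ at $\tau$ is
$$g=\mathcal I(\tau)-n/2-\ln N .$$
By maximality $g\ge0$, and $g=0$ unless $\tau=1$. The value claimed in Theorem 2 is therefore $\mathcal K=g+\tau n/2$.

### E.1 Upper bound

Take $t=(1+\varepsilon)\tau$ and $S=\Sigma/t$, and output
$$\hat q(z)=(1-e^{-T})\,\frac1N\sum_{j\le N}\varphi(z-x_j)+e^{-T}q(z).$$
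Define
$$U=\{\varphi(z-x)>Ne^{-T}\rho_1(z)\},\qquad \omega(z)=\mathbb P(U\mid z),\qquad G(z)=\ln_+\frac{e^T\rho_1(z)}{q(z)} .$$
We always have $\ln(\rho_1/\hat q)\le G$.

Fix $z$, and keep in the empirical average only the terms with $\varphi(z-x_j)\le Ne^{-T}\rho_1(z)$. The result has mean $(1-\omega)\rho_1$ and variance at most $e^{-T}\rho_1^2$. Suppose that $1-\omega\ge e^{-T/4}$. By Chebyshev's inequality, it then exceeds $1-e^{-T/8}$ times its mean except with probability $e^{-T/4}$. Averaging over the training set,
$$\mathbb E\ln\frac{\rho_1}{\hat q}\le\ln\frac1{1-\omega}+Ce^{-T/8}(1+G).$$
Combine this bound and the bound $G$ with weights $1-\omega$ and $\omega$. Since $(1-\omega)\ln\frac1{1-\omega}\le\omega$,
$$\mathbb E\ln\frac{\rho_1}{\hat q}\le\omega\,(1+G)+Ce^{-T/8}(1+G).\tag{E.1}$$
If $1-\omega<e^{-T/4}$, then (E.1) follows from the bound $G$ alone.

We integrate (E.1) against $\rho_1$. The set $\{\rho_1<e^{-T}q\}$ has probability at most $e^{-T}$, and $G=0$ there. Off this set, $U$ implies $1+G\le\iota-\ln N+3T$. Hence
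$$\mathbb E\,\mathrm{KL}(\rho_1\|\hat q)\le\mathbb E(\iota-\ln N+3T)_++Ce^{-T/8}(1+\mathbb EG).\tag{E.2}$$

The derivative of $\mathcal I(t)-n(t)/2$ with respect to $\ln t$ is $-\frac12\sum_\nu\lambda_\nu^2/(\lambda_\nu+t)^2$. So (A.3) gives
$$\iota-\ln N\le g-\frac{\varepsilon n_2}{16}+\frac{a(x)}2+\zeta,\qquad \mathbb E\,a(x)\le tn(t)\le(1+\varepsilon)\tau n .$$
By convexity $\mathrm{KL}(\rho_1\|q)\le\mathbb E\,\iota$. Thus $\mathbb EG\le T+1+\ln N+2\mathcal K$, and the last term of (E.2) is $o(\mathcal K)$.

For the first term, put $s=\varepsilon/32$ and $\zeta'=\zeta-\varepsilon a(x)/2-sn_2$. Eventually $3T\le sn_2$, and then
$$(\iota-\ln N+3T)_+\le g+\tfrac{1+\varepsilon}2\,a(x)+\zeta'_+ .$$
Since $r_W(x)\le a(x)+n_2$, inequality (A.4) gives $\mathbb Ee^{s\zeta'}\le e^{-s^2n_2/2}$. Hence $\mathbb E\zeta'_+\le s^{-1}e^{-s^2n_2/2}=o(\mathcal K)$. We conclude that $\mathcal K_N\le((1+\varepsilon)^2+o(1))\,\mathcal K$.

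### E.2 Lower bound

Use the random distribution (D.1) with the present $\tau$ and $T$. It is admissible with probability $P_0=1-o(1)$. For a fixed codebook and training set,
$$\mathrm{KL}(\rho_1\|\hat q)=\mathbb E\ln\frac{\varphi(\xi)}{\hat q(z)}-I(x;z),\qquad I(x;z)\le H(x)\le w\ln\frac{2eK}{w}.$$

For every $x$, the average of $\ln[\varphi(\xi)/\hat q(x+\xi)]$ over $\xi$ is a divergence, hence nonnegative. We may therefore restrict the expectation to the event that the codebook is admissible and the test point is a codeword with an unseen index. This event has probability at least $w(P_0-e^{-T})$.

Write $\ln[\varphi(\xi)/\hat q]=\iota+\ln(q/\hat q)$. Given only that the index is unseen, $x\sim\mathcal N(0,S)$ is independent of $\hat q$. Under this conditioning, $\iota$ has mean at least $\mathcal I(\tau)$ and variance $M\le2n$, while $\mathbb E\ln_+(\hat q/q)\le1$. Therefore
$$\mathbb E\big[\mathrm{KL}(\rho_1\|\hat q)\,\mathbf 1_{\text{admissible}}\big]\ge w\Big[P_0\Big(\mathcal I(\tau)-\ln\frac{2eK}{w}\Big)-e^{-T}\mathcal I(\tau)-\sqrt{2n}-1\Big].$$
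We have $\ln(2eK/w)=\ln N+o(n)$, $\mathcal I(\tau)-\ln N\ge n/2$ and $e^{-T}\ln N\to0$. The right-hand side is thus $(1-o(1))\,\mathcal K/(1+\varepsilon)^2$. Letting $\varepsilon\to0$ proves Theorem 2. ∎
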